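# Multistage Certificates for Matrix Compressed Sensing and Quantum Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix of unknown rank can be recovered to a prescribed accuracy after a nearly minimax, data-driven number of Pauli measurements. We ask how often the data must be inspected to achieve this. For every Schatten $p$-norm, $1\le p<\infty$, we determine the oversampling factor incurred with $R$ sampling stages, up to logarithms of the dimension $d$. It equals $Q^{1/(1+q+\dots+q^{R-1})}$, where $Q$ is the factor for one stage, $q=p$ for quantum states, and $q=p/2$ for the nuclear norm ball. In Frobenius norm and at high accuracy, adaptation therefore takes about $\log_2\log d$ stages for quantum states, and of order $\log d/\log\log d$ stages without positivity. The lower bounds allow arbitrary, adaptively chosen bounded observables.

## 1. Introduction

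Let $\theta$ be an unknown Hermitian $d\times d$ matrix, observed through
$$Y_i=\operatorname{tr}(X^i\theta)+\varepsilon_i,\qquad i=1,2,\dots,\tag{1}$$
with sensing matrices $X^i$ and Gaussian errors $\varepsilon_i$. In quantum tomography $\theta$ is a density matrix and the $X^i$ are scaled Pauli observables. If $\theta$ has rank $k$, about $kd/\epsilon^2$ measurements give Frobenius accuracy $\epsilon$. Carpentier, Eisert, Gross and Nickl [1] showed that $k$ need not be known. They constructed a stopping rule, or *certificate*, that guarantees this accuracy and exceeds this sample size only by logarithmic factors.

Their rule repeatedly doubles the sample and checks the diameter of a confidence set. It may thus interrupt the experiment of order $\log(d/\epsilon)$ times, with a reconstruction at each interruption. Classical fixed-accuracy estimation is more economical: for a normal mean with unknown variance, two or three stages suffice [12, 5]. Can a pilot experiment likewise predict how long a tomography experiment must run? If not, how many stages are needed?

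We answer these questions up to logarithmic factors in the sample size. Let $Q$ be the ratio of the worst case sample size to the rank one sample size. With $R$ stages, the best possible oversampling factor is as follows.

| Parameter space | Frobenius loss | Nuclear loss |
|---|---|---|
| Quantum states | $Q^{1/(2^R-1)}$ | $Q^{1/R}$ |
| Nuclear norm ball | $Q^{1/R}$ | $Q^{1/(2-2^{1-R})}$ |

The Frobenius certificate of [1] uses the quantum constraint only through the bound it gives on the nuclear norm. The first column shows that a geometric schedule is essentially optimal under that bound alone, and that positivity reduces the number of stages exponentially. The gain comes from a simple statistic, the trace that a soft thresholding estimator fails to account for. All four entries are cases of one formula, given in Theorem 1. Earlier work is discussed in Subsection 3.4.

## 2. The framework

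### 2.1 Notation

We write $\|\cdot\|_p$ for the Schatten $p$-norm, so that $p=1$ is the nuclear norm and $p=2$ the Frobenius norm, and $\|\cdot\|_{op}$ for the operator norm. The parameter space $\Theta$ is one of the sets of complex Hermitian matrices
$$\Theta_+=\{\theta:\theta\succeq0,\ \operatorname{tr}\theta=1\},\qquad \Theta_\pm=\{\theta:\|\theta\|_1\le1\}.$$
Fix $1\le p<\infty$. Put $s=1$ if $\Theta=\Theta_+$ and $s=2$ if $\Theta=\Theta_\pm$, and define
$$q=p/s,\qquad [R]=1+q+\dots+q^{R-1}.$$
Throughout, $d\ge2$ is a power of two, $L=6\log_2d$ and $0<\epsilon\le1/2000$. Constants $c,C$, and the meaning of "$d$ large", depend only on $p$.

### 2.2 Sensing matrices and errors

The $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$ with known $\sigma\ge1$. A variable $U$, independent of the errors, carries all randomisation used by the experimenter.

**Condition 1.**

a) *Pauli design.* The $X^i$ are drawn independently and uniformly from $\{dE_1,\dots,dE_{d^2}\}$, where $(E_l)$ is the orthonormal Pauli basis. In particular $(X^i)^2=dI$.

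b) *Adaptive design.* Each $X^i$ is a Hermitian matrix depending measurably on $U,Y_1,\dots,Y_{i-1}$, with $\|X^i\|_{op}\le\sqrt d$.

The first is a special case of the second. We prove upper bounds under a) and lower bounds under b).

### 2.3 Minimax sample sizes

Define
$$n(k)=\frac{\sigma^2d\,k^{2/p}}{\epsilon^2},\qquad K=\min\big(d,\epsilon^{-p/(p-1)}\big),\qquad Q=\frac{n(K)}{n(1)}=K^{2/p},$$
with $K=d$ when $p=1$. Up to logarithms, $n(\min(k,K))$ is the minimax sample size for estimating a state of rank $k$ to accuracy $\epsilon$ in $\|\cdot\|_p$ [8, 15]. This motivates the benchmark $n(k)$ but is not used in the proofs.

## 3. Main results

### 3.1 Certificates with few stages

**Definition 1.** An *$R$-stage procedure* consists of a design, integer times $0=t_0\le t_1\le\dots\le t_R=\hat n$, and an estimator $\hat\theta$. The time $t_j$ is determined by $U$ and the first $t_{j-1}$ observations, and $\hat\theta$ by $U$ and the first $\hat n$. The procedure is a *certificate* if
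$$\mathbb P_\theta(\|\hat\theta-\theta\|_p\le\epsilon)\ge0.9\quad\text{for all }\theta\in\Theta.$$
Its *overhead* is the least $A\ge1$ such that $\mathbb E_\theta\hat n\le A\,n(k)$ for all $k\ge1$ and all $\theta\in\Theta$ of rank at most $k$. Let $A_R$ be the infimum of the overheads of $R$-stage certificates.

**Theorem 1.** *Under either part of Condition 1, for every $R\ge1$,*
$$c\,(\log d)^{-62}\,Q^{1/[R]}\le A_R\le C\,(\log d)\,Q^{1/[R]}.$$

Following [1], call a certificate adaptive if its overhead is polylogarithmic.

**Corollary 1.** *Fix $\gamma>1$ and let $d\to\infty$ with $H:=\log Q/\log\log d\to\infty$. Let $R^*$ be the least $R$ with $A_R\le(\log d)^\gamma$.*

*a) If $q>1$, then $R^*=\log_qH+O(1)$.*

*b) If $q=1$, then $R^*\asymp H$.*

*c) If $q<1$, then eventually no such $R$ exists.*

If $\epsilon\le d^{-a}$ for a fixed $a>0$, then $H\asymp\log d/\log\log d$. A Frobenius certificate for $N$ qubits then needs $\log_2(N/\log N)+O(1)$ stages. Without positivity, or for states in nuclear norm, it needs of order $N/\log N$.

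### 3.2 A sampling rule based on the missing trace

If $\theta$ has eigenvalues $\theta_i$, put
$$\kappa(\lambda)=1+\sum_i\min(|\theta_i|/\lambda,1)^s,\qquad 0<\lambda\le1.$$
Then
$$\kappa(\lambda)\le1+\min(\operatorname{rank}\theta,1/\lambda),\qquad \lambda\mapsto\lambda^s\kappa(\lambda)\ \text{ is nondecreasing}.\tag{2}$$
Eigenvalues below the noise level $\lambda$ contribute to $\kappa(\lambda)$, yet one stage suffices to estimate it. Let $C_1=243$.

**Lemma 1.** *Let $0<\lambda\le1$. From a fixed number, at most $C\sigma^2d\log d/\lambda^2$, of Pauli measurements one can compute $\hat\theta$ and $\hat k\in[1,C_1(d+1)]$ such that, for every $\theta\in\Theta$, with probability at least $1-d^{-12}$ the error $\eta=\theta-\hat\theta$ satisfies*
$$\|\eta\|_{op}\le3\lambda,\quad\|\eta\|_1\le2,\quad\|\eta\|_s^s\le\hat k\lambda^s,\quad\kappa(\lambda)\le\hat k\le C_1\kappa(\lambda).\tag{3}$$

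Here $\hat\theta$ is the soft thresholding estimator of [7]. For states, apart from truncation,
$$\hat k=1+9(1-\operatorname{tr}\hat\theta)/\lambda.$$

Let $h(m)=m$ if $q\ge1$, and $h(m)=K(m/K)^{1/q}$ if $q<1$. With constants $c_0\le1/3$ and $C_2\ge1$ fixed in the proof, set $B=2C_1C_2K^{1/[R]}$ and $m_1=B$. Stage $j$ of the procedure is as follows.

1. Apply Lemma 1 to fresh data with $\lambda_j=c_0\epsilon m_j^{-1/p}$, obtaining $\hat\theta_j$ and $\hat k_j$.
2. If $\hat k_j\le h(m_j)$ or $j=R$, stop and return $\hat\theta_j$.
3. Otherwise continue with $m_{j+1}=B\hat k_j$.

**Theorem 2.** *Assume Condition 1a). For every $k\ge1$ and $\theta\in\Theta$ of rank at most $k$, with probability at least $1-d^{-5}$,*
$$\|\hat\theta-\theta\|_p\le\epsilon\quad\text{and}\quad\hat n\le C(\log d)\,Q^{1/[R]}\,n(k).$$
*The second bound also holds for $\mathbb E_\theta\hat n$.*

To see the mechanism, take states and Frobenius loss. If the procedure cannot yet stop at level $m^*$, then (2) forces $\hat k\gtrsim\sqrt{mm^*}$ at every level $m\le m^*$. Each stage therefore halves $\log(m^*/m)$. Since $\hat k\lesssim k$, these long steps do not exceed the budget.

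**Remark 1.** For $q\ge1$, Theorem 2 remains true if $\theta$ is only within nuclear distance $c_0\epsilon k^{1-1/p}/(2C_1)$ of a rank $k$ matrix. Indeed, (3) then gives $\hat k_j\le2C_1k+\frac12\max(k,m_j)$. Hence $\hat k_j\le4C_1k$ whenever the procedure continues, and the proof uses the rank in no other way.

### 3.3 Lower bounds

The next result also covers sample size guarantees that hold only in probability.

**Theorem 3.** *Let $d$ be large, $A\ge1$ and $\beta\le1/2$. Suppose an $R$-stage certificate under Condition 1b) satisfies $\mathbb P_\theta(\hat n>A\,n(k))\le\beta$ for all $k\ge1$ and all $\theta\in\Theta$ of rank at most $k$. If an integer $J\ge1$ satisfies $(AL^{61})^{[J]}\le Q$, then $J<L$ and*
$$R\ge(1-2\beta)J+\tfrac12.$$

Together with Theorem 2, this shows that the orders of growth in Corollary 1 also apply to the $(\epsilon,\delta)$-adaptive procedures of [1], for fixed $\delta\le0.1$.

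The proof rests on a comparison of weighted Wishart priors. Let $g_1,\dots,g_r$ be independent circular complex Gaussian vectors in $\mathbb C^d$ with covariance $I/d$, and put
$$W(a)=\sum_{l=1}^ra_lg_lg_l^*,\qquad a\in\mathbb R^r.$$
Let $\mathbb Q_a^n$ be the law of $(U,Y_1,\dots,Y_n)$ in (1) when $\theta=W(a)$.

**Theorem 4.** *Consider any adaptive design with $\|X^i\|_{op}\le2\sqrt d$. Let $a:[0,1]\to[-b,b]^r$ be absolutely continuous, with $\sum_la_l(t)^j$ constant in $t$ for $j=1,\dots,L$. If $36(L+1)b^2n\le\sigma^2d$, then*
$$\mathrm{TV}\big(\mathbb Q^n_{a(0)},\mathbb Q^n_{a(1)}\big)\le\frac{d^2}{2^{L+1}b}\int_0^1\sum_l|\dot a_l(t)|\,dt.$$

No isometry property is assumed, and $n$ may be much smaller than $d^2$.

### 3.4 Conclusions

The Frobenius certificate under a nuclear norm bound and the nuclear norm confidence set for states, both from [1], correspond to the critical value $q=1$. Carpentier and Nickl [2] proved, for Gaussian design, that adaptive nuclear norm confidence sets do not exist without the quantum constraint. This corresponds to $q=1/2$, where $[R]$ stays bounded and $Q^{1/[R]}$ decreases only to $d$.

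The closest predecessor of our sampling rule is due to Lopes [10]. He proposed choosing the sample size from a pilot estimate of a soft lower bound for the sparsity, and estimated the analogous bound $(\operatorname{tr}\theta)^2/\|\theta\|_2^2$ for the rank. We iterate such a choice at decreasing noise levels, and Theorem 1 shows that iteration is necessary. Nuclear norm error bounds for states derived from operator norm bounds appear in [15, 4]. Doubly logarithmic numbers of stages are familiar from batched bandits [11]. The round lower bounds of [6] concern the adaptation of sensing matrices at known rank, whereas our stages restrict only the choice of sample size.

Moment matching is a standard source of lower bounds [9], and has been applied to spectra in [13, 3]. The idea of joining two spectra by a moment preserving path, along which the low order terms of the derivative cancel, is taken from Yang [16], who treats non-adaptive sketches of Haar rotated matrices. The Wishart priors in Theorem 4 give an exact remainder formula, which lets us treat adaptive designs. We then nest the comparison over many scales.

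Two limitations remain. We have treated Gaussian errors only. The logarithmic gap in Theorem 1 is also large, so its lower bound identifies exponents but is not informative at present experimental dimensions.

## 4. Proofs

### 4.1 Proof of Theorem 1 and Corollary 1

The upper bound is Theorem 2. For the lower bound we may take $d$ large, since $A_R\ge1$ and $Q\le d^2$. By Markov's inequality, a certificate with overhead $A_0$ satisfies the hypothesis of Theorem 3 with $A=4LA_0$ and $\beta=1/(4L)$. If $(AL^{61})^{[R]}\le Q$, the choice $J=R$ gives $R<L$ and
$$R\ge R-R/(2L)+1/2>R,$$
which is impossible. Hence $4A_0L^{62}>Q^{1/[R]}$.

Consequently, for all sufficiently large $d$, the inequality $A_R\le(\log d)^\gamma$ holds if $[R]\ge2H/(\gamma-1)$ and fails if $[R]<H/(\gamma+63)$. The corollary follows. ∎

### 4.2 Proof of Theorem 2

*Sample size.* Whenever the procedure continues, $m_{j+1}\ge2m_j$. This is clear for $q\ge1$. For $q<1$ we have $B\ge2K^{1-q}$ and, inductively, $m_j\ge B$, so
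$$m_{j+1}/m_j>B(m_j/K)^{1/q-1}\ge B^{1/q}K^{1-1/q}\ge2.$$
Since $h(m)\ge m$ for $m\ge K$, the procedure stops once $m_j\ge C_1(d+1)$. It therefore uses at most $10+\log_2d\le d^7$ stages. So (3) holds at all of them on an event $\mathcal E$ of probability at least $1-d^{-5}$.

By geometric growth, $\hat n\le C(\log d)\,n(m)$, where $m$ is the last $m_j$ used. On $\mathcal E$ we have $m\le BC_1(k+1)$ by (2), which gives the stated bound. We always have $m\le BC_1(d+1)$, and $n(d)\le d^2n(k)$, so the bound holds in expectation too. From now on we work on $\mathcal E$.

*The stopping criterion is met.* Suppose that $\hat k_j>h(m_j)$ for all $j\le R$. If $m_R\ge K$, then
$$m_R<\hat k_R\le2C_1\min\big(d,\ m_R^{1/p}/(c_0\epsilon)\big).$$
Thus $m_R\le C_2K$ in any case, for a constant $C_2\ge1$ depending only on $p$ and $c_0$.

Put $m^*=m_R$ if $q\ge1$, and $m^*=K$ if $q<1$. Then
$$\hat k_j\ge C_1^{-1}m^*(m_j/m^*)^{1/q},\qquad j<R.$$
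For $q<1$ this follows from $\hat k_j>h(m_j)$. For $q\ge1$ it follows from
$$\hat k_j\ge\kappa(\lambda_j)\ge(\lambda_R/\lambda_j)^s\kappa(\lambda_R)\ge(m_j/m_R)^{1/q}\,m_R/C_1.$$
The numbers $x_j=m_j/m^*$ therefore satisfy $x_{j+1}\ge(B/C_1)x_j^{1/q}$ and $x_1=B/m^*$. By induction,
$$(B/C_1)^{[R]}\le m^*x_R^{q^{R-1}}\le C_2K.$$
This contradicts the choice of $B$.

*Accuracy.* At the last stage we thus have $\hat k\le h(m)$. If $q\ge1$, then
$$\|\eta\|_p^p\le(3\lambda)^{p-s}\hat k\lambda^s\le(3c_0\epsilon)^p\le\epsilon^p.$$
If $q<1$, then $s=2$, $p<2$ and $\|\eta\|_2^2\le c_0^2\epsilon^2K^{1-2/p}$. When $K=d$ this gives $\|\eta\|_p\le d^{1/p-1/2}\|\eta\|_2\le\epsilon$. Otherwise $p>1$ and $\|\eta\|_2^2\le c_0^2\epsilon^{p/(p-1)}$. Hölder's inequality then gives
$$\|\eta\|_p^p\le\|\eta\|_1^{2-p}\|\eta\|_2^{2(p-1)}\le2c_0^{2(p-1)}\epsilon^p\le\epsilon^p$$
for small $c_0$. ∎

**Proof of Lemma 1.** Let $\bar\theta=n^{-1}\sum_{i\le n}Y_iX^i$. The centred matrices $\operatorname{tr}(X^i\theta)X^i-\theta$ have operator norm at most $2d$ and second moment at most $dI$. The matrix Bernstein inequality and the tail bound for matrix Gaussian series [14] yield
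$$\mathbb P_\theta(\|\bar\theta-\theta\|_{op}>\lambda)\le4d\exp\{-n\lambda^2/(11\sigma^2d)\}.$$
Choose $n\asymp\sigma^2d\log d/\lambda^2$ so that this is at most $d^{-12}/2$, and assume $\|\bar\theta-\theta\|_{op}\le\lambda$.

Define $\hat\theta$ by applying $x\mapsto\operatorname{sign}(x)(|x|-2\lambda)_+$ to the eigenvalues of $\bar\theta$. Then $\|\eta\|_{op}\le3\lambda$. Order all eigenvalues decreasingly. By Weyl's inequality $\hat\theta_i$ lies between $0$ and $\theta_i$, and
$$\min(|\theta_i|,\lambda)\le|\theta_i-\hat\theta_i|\le\min(|\theta_i|,3\lambda).\tag{4}$$
In particular $\|\eta\|_1\le2$.

Write $\kappa=\kappa(\lambda)$, and let $\theta'$ retain the eigenvalues of $\theta$ exceeding $\lambda$ in modulus. Both $\theta'$ and $\hat\theta$ have rank at most $\kappa-1$. Moreover $\|\hat\theta-\theta'\|_{op}\le4\lambda$ and $\|\theta-\theta'\|_s^s\le\lambda^s(\kappa-1)$. Hence
$$\|\eta\|_s\le9\lambda(\kappa-1)^{1/s}.\tag{5}$$

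If $s=1$, summing (4) gives $\lambda(\kappa-1)\le1-\operatorname{tr}\hat\theta\le3\lambda(\kappa-1)$. So $\hat k=1+9(1-\operatorname{tr}\hat\theta)/\lambda$ satisfies (3).

If $s=2$, put $e=\|\eta\|_2^2$. The Hoffman–Wielandt inequality, (4) and (5) give
$$\lambda^2(\kappa-1)\le e\le81\lambda^2(\kappa-1).$$
As in [1], we estimate $e$ without bias from new residuals $Y_i'=Y_i-\operatorname{tr}(X^i\hat\theta)$, conditionally on $\hat\theta$. Put $n'=\lceil1000\sigma^2d/\lambda^2\rceil$ and $\omega=\sigma^2d/n'$. The Pauli coefficients $\eta_l$ of $\eta$ satisfy $d^2\eta_l^2\le d\|\eta\|_1^2\le4d$.

If $n'\le d^2$, use $n'^{-1}\sum_{i\le n'}Y_i'^2-\sigma^2$. Its variance is at most
$$\big((4d+4\sigma^2)e+2\sigma^4\big)/n'\le8\omega e+2\omega^2.$$
If $n'>d^2$, use the Frobenius inner product of two independent copies of $n'^{-1}\sum_{i\le n'}Y_i'X^i$. The second moment operator of $Y_i'X^i$ is diagonal in the Pauli basis, with entries $\sigma^2+d^2\eta_l^2$. The variance is therefore at most
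$$\frac2{n'}\sum_l\eta_l^2(\sigma^2+d^2\eta_l^2)+\frac1{n'^2}\sum_l(\sigma^2+d^2\eta_l^2)^2\le18\omega e+2\omega^2.$$

In both cases Chebyshev's inequality bounds the error by $(e+\lambda^2)/2$ with probability at least $3/4$. The median $\hat e$ of $C\log d$ repetitions has this accuracy with probability at least $1-d^{-12}/2$. Then $\hat k=2+2\hat e/\lambda^2$ lies in $[1+e/\lambda^2,\,3+3e/\lambda^2]$ and satisfies (3).

Truncating $\hat k$ to $[1,C_1(d+1)]$ has no effect when (3) holds. All subsample sizes are fixed in advance, so the data can be collected in one stage. ∎

### 4.3 Proof of Theorem 3

Put $K_0=K/L$ and $\bar n=n(K_0)$. For a prior $\Pi$, write $\mathbb P_\Pi^n$ for the law of $(U,Y_1,\dots,Y_n)$, setting $X^i=0$ after the procedure has stopped. Step I constructs a single prior that imitates priors of increasing rank as the sample grows. Step II shows that the procedure cannot stop during this imitation. Step III counts the stages.

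**STEP I: A chain of priors.**

**Lemma 2.** *Let $d$ be large and $L^{10}/K_0\le u_1<\dots<u_J\le1$, with $u_{j+1}\ge L^{10}u_j$. There are priors $\Pi_1,\dots,\Pi_J,\Pi_*$ on $\Theta$ such that:*

*a) under $\Pi_j$, the rank is at most $4u_jK_0$;*

*b) under $\Pi_*$, the $\|\cdot\|_p$-distance to the matrices of rank at most $4K_0$ exceeds $2\epsilon$;*

*c) under Condition 1b), $\mathrm{TV}(\mathbb P^n_{\Pi_j},\mathbb P^n_{\Pi_*})\le1/d$ whenever $n\le L^{-18}\bar n\,u_j^{2/s}$.*

The proof uses the following lemma, proved in the appendix. It says that a few large numbers can compensate for a rearrangement of many small ones, provided the sum of the small ones is conserved. Let $z_l=\sin^2((2l-1)\pi/(4L))$, $l=1,\dots,L$, be the Chebyshev nodes in $[0,1]$. Their sum is $L/2$.

**Lemma 3.** *Let $x,x'\in[0,\tau]^r$, $\tau\le1$, have the same sum $\Sigma$, and let $w\ge256L^5\tau\Sigma$ be a positive integer. Put $x(t)=(1-t)x+tx'$. There are $C^1$ functions $z_l:[0,1]\to[1/(8L^2),1]$ with $z_l(0)=z_l$ and $|\dot z_l|\le1/(16L^3)$ such that*
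$$w\sum_lz_l(t)^j+\sum_ix_i(t)^j$$
*is constant in $t$ for $j=1,\dots,L$.*

**Proof of Lemma 2.** Since $L^{10J}\le K_0\le d$, we have $J<L$. Define
$$k_j=u_jK_0,\quad M=(100\epsilon)^sK_0^{1-1/q},\quad b_j^s=L^8M/k_j,\quad w_j=\lceil k_j/L^{10}\rceil\le2k_j/L^{10}.$$

We assemble nonnegative vectors from two kinds of blocks.

- For $j\le J$, *mask $j$* consists of $w_j$ copies of $b_j^s(z_1,\dots,z_L)$. Its sum $\mu_j$ is at most $M/L$.
- For $j\le J$, *bulk $j$* consists of $\lceil k_j\rceil$ equal entries with sum $M_j=M+\sum_{j<i\le J}\mu_i\le2M$.
- Mask $J+1$ is empty, and bulk $J+1$ consists of $\lceil8K_0\rceil$ equal entries with sum $M$.

Let $v^{(1)}$ consist of mask 1 and bulk 1. To pass from $v^{(j)}$ to $v^{(j+1)}$, deform bulk $j$, padded with zeros, linearly into the concatenation of mask $j+1$ and bulk $j+1$. Both endpoints have sum $M_j$ and entries at most $2M/k_j$. After division by $b_j^s$, Lemma 3 applies with $w=w_j$, $\tau=2L^{-8}$ and $\Sigma\le2k_jL^{-8}$, because
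$$256L^5\tau\Sigma\le1024\,k_jL^{-11}\le w_j.$$
Let mask $j$ follow the path given by that lemma, and keep the earlier masks fixed. The first $L$ power sums of the whole vector $v$ are then conserved.

The sum of $v$ is always $\mu_1+M_1\le2M$. For $j\le J$, the length of $v^{(j)}$ is $\lceil k_j\rceil+L\sum_{i\le j}w_i\le2k_j$. The length of $v^{(J+1)}$ is at most $10K_0$, and we pad all vectors to this last length.

If $s=1$, put
$$a=v,\qquad\theta=W(a)+(1-\operatorname{tr}W(a))\,e_1e_1^*,$$
where $e_1$ is the first coordinate vector. If $s=2$, put
$$a=(\sqrt v,-\sqrt v),\qquad\theta=W(a).$$
In both cases the first $L$ power sums of $a$ are conserved. Along the $j$-th path, every coordinate of $a$ that moves is absolutely continuous, is bounded by $b_j$ in modulus, and has total variation at most $b_j$. For bulk coordinates the last claim follows from monotonicity, and for mask coordinates from the bounds in Lemma 3.

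Let $\Gamma$ be the matrix with columns $g_l$. It has $r\le20K_0\le20d/L$ columns. A $1/4$-net of the unit sphere of $\mathbb C^r$ and the chi-square tail bound show that
$$\mathcal G=\{\|\Gamma^*\Gamma-I\|_{op}\le1/2\}$$
fails with probability at most $2\cdot9^{2r}e^{-cd}\le d^{-2}$. Let $\Pi_j$ be the law of $\theta$ built from $v^{(j)}$, conditioned on $\mathcal G$, and let $\Pi_*=\Pi_{J+1}$.

On $\mathcal G$, using Cauchy–Schwarz when $s=2$,
$$\|W(a)\|_1\le\tfrac32\sum_l|a_l|\le1350\,\epsilon K_0^{1-1/p}\le1.$$
The last inequality holds for $p=1$ by the assumption on $\epsilon$, and for $p>1$ because $\epsilon K_0^{1-1/p}\le L^{-(1-1/p)}$. The priors are thus supported in $\Theta$. Part a) follows by counting entries.

For b), the final vector $a$ has at least $8K_0$ entries of size at least $\frac{100}9\epsilon K_0^{-1/p}$. On $\mathcal G$, the matrix $W(a)=\Gamma\operatorname{diag}(a)\Gamma^*$ has as many singular values of at least half this size. When $s=1$, the added positive rank one term can only increase them. By the Eckart–Young–Mirsky theorem, the distance in b) is at least
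$$(4K_0)^{1/p}\cdot\tfrac{50}9\epsilon K_0^{-1/p}>2\epsilon.$$

For c), consider the $j$-th path. Condition on the vectors $g_l$ belonging to the earlier masks, whose coefficients do not move. Their contribution to $W(a)$ is then a known matrix and can be subtracted from the observations. When $s=1$, use also
$$Y_i-X^i_{11}=\operatorname{tr}\big((X^i-X^i_{11}I)W(a)\big)+\varepsilon_i.$$
These transformations of the data are recursively invertible. They leave an adaptive design of operator norm at most $2\sqrt d$, and coefficients bounded by $b_j$. For large $d$,
$$\frac{\sigma^2d}{36(L+1)b_j^2}=\frac{\bar n\,u_j^{2/s}}{360000\,(L+1)L^{16/s}}\ge L^{-18}\bar n\,u_j^{2/s}.$$
For $n$ as in c), Theorem 4 and convexity of total variation therefore bound the distance between the endpoints of this path by $d^32^{-L}=d^{-3}$. The same holds for every later path, since the $u_j$ increase. Summing over the paths, and accounting for the conditioning on $\mathcal G$, gives $Ld^{-3}+2d^{-2}\le1/d$. ∎

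**STEP II: The procedure cannot stop early.**

In the setting of Lemma 2, let $n\le L^{-18}\bar n\,u_J^{2/s}$. Let $F$ be the event that $\hat n\le n$ and that $\hat\theta$ is at distance more than $\epsilon$ from the matrices of rank at most $4K_0$. It is determined by $U,Y_1,\dots,Y_n$. The certificate property, with a) and b), gives
$$\mathbb P_{\Pi_J}(F)\le0.1,\qquad\mathbb P_{\Pi_*}(\hat n\le n)\le\mathbb P_{\Pi_*}(F)+0.1.$$
By c),
$$\mathbb P_{\Pi_*}(\hat n\le n)\le0.2+1/d.\tag{6}$$

**STEP III: Counting stages.**

Let $D=AL^{39}$ and $u_0=L^{10}/K_0$. For $1\le j\le J$ define $u_j$ and $n_j$ by
$$u_j^{2/s}=D\,u_{j-1}^{2/p},\qquad n_j=\lfloor16A\bar n\,u_{j-1}^{2/p}\rfloor,$$
and put $n_0=0$. By induction, for $0\le j\le J$ and with $[0]=0$,
$$(u_j^{2/p})^{q^j}=D^{[j]}u_0^{2/p}\le D^{[J]}L^{22}/Q\le1,$$
so $u_j\le1$. For large $d$ we also have
$$n_j\le L^{-18}\bar n\,(u_j/L^{10})^{2/s},\qquad 1\le j\le J.\tag{7}$$
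Since $n(4uK_0)\le16\bar nu^{2/p}$, the assumption on $\hat n$ gives, for $0\le j<J$ and $\theta\in\Theta$,
$$\mathbb P_\theta(\hat n>n_{j+1})\le\beta\quad\text{if }\operatorname{rank}\theta\le4u_jK_0.\tag{8}$$

We claim that $u_j\ge L^{10}u_{j-1}$ for $1\le j\le J$. Suppose first that $u_1<L^{10}u_0$. Apply Lemma 2 with the single level $u_0$. By (7), the sample size $n_1$ is admissible in c). So (6) and c) show that $\hat n\le n_1$ has probability at most $0.2+2/d<1/2$ under the low rank prior. This contradicts (8), and proves the claim for $j=1$.

For later $j$, use $u_j/u_{j-1}=D^{s/2}u_{j-1}^{1/q-1}$. If $q\ge1$, this is at least $D^{1/2}\ge L^{10}$. If $q<1$, it increases with $u_{j-1}$, and the claim follows by induction.

Thus $J<L$, and Lemma 2 applies to $u_1,\dots,u_J$. Let $t^+(n)$ be the first of the times $t_i$ that exceeds $n$, with $t^+(n)=\infty$ if $\hat n\le n$. The length of a stage is fixed when it begins, so $t^+(n)$ is determined by $U,Y_1,\dots,Y_n$. Consider the events
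$$F_j=\{n_{j+1}<t^+(n_j)<\infty\},\qquad0\le j<J.$$
On $F_j$ we have $\hat n>n_{j+1}$. For $j\ge1$, the bounds (7), (8) and c) give $\mathbb P_{\Pi_*}(F_j)\le\beta+1/d$. The event $F_0$ depends on $U$ only, so (8) at a pure state bounds its probability by $\beta$.

By (6), the event $\{\hat n>n_J\}$ has $\mathbb P_{\Pi_*}$-probability at least $3/4$. On this event, a stage ends in $(n_j,n_{j+1}]$ whenever $F_j$ fails, and a further stage ends after $n_J$. Hence $J+1-R\le\sum_j1_{F_j}$ there. Taking expectations,
$$J+1-R\le\tfrac43J(\beta+1/d)\le2\beta J+\tfrac12.\qquad∎$$

### 4.4 Proof of Theorem 4

Let $\varphi$ be the $N(0,\sigma^2I_n)$ density. Fix Hermitian matrices $X^1,\dots,X^n$ for the moment, write $\mathcal X\theta=(\operatorname{tr}X^i\theta)_{i\le n}$, and set
$$f_t(y)=\mathbb E_g\,\varphi(y-\mathcal XW_t),\qquad W_t=W(a(t)).$$
For $\xi\in\mathbb R^n$, let $V=\mathrm i\,d^{-1}\sum_i\xi_iX^i$. This matrix is skew-Hermitian, so $\|(I-\alpha V)^{-1}\|_{op}\le1$ for real $\alpha$. Diagonalising $V$ shows that, for every matrix $G$,
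$$\mathbb E\,e^{\alpha d\,g_l^*Vg_l}=\frac1{\det(I-\alpha V)},\qquad\mathbb E\big[g_l^*Gg_l\,e^{\alpha d\,g_l^*Vg_l}\big]=\frac{\operatorname{tr}[G(I-\alpha V)^{-1}]}{d\,\det(I-\alpha V)}.\tag{9}$$

The characteristic function of $\mathcal XW_t$ is thus $\psi_t(\xi)=\prod_l\det(I-a_l(t)V)^{-1}$. For almost every $t$,
$$\frac{\dot\psi_t}{\psi_t}=\sum_l\dot a_l\operatorname{tr}[V(I-a_lV)^{-1}]=\sum_{j=1}^L\operatorname{tr}(V^j)\sum_l\dot a_la_l^{j-1}+\sum_l\dot a_la_l^L\operatorname{tr}[V^{L+1}(I-a_lV)^{-1}].$$
The double sum vanishes because the power sums are constant. By (9) and independence,
$$\dot\psi_t(\xi)=d\sum_l\dot a_la_l^L\,\mathbb E_g\big[g_l^*V^{L+1}g_l\,e^{\mathrm i\langle\xi,\mathcal XW_t\rangle}\big].\tag{10}$$

Let $\varepsilon'\sim N(0,\sigma^2I_n)$ be independent of everything else. Completing the square gives, for any polynomial $P$ and any $x\in\mathbb R^n$,
$$(2\pi)^{-n}\int P(\mathrm i\xi)\,e^{-\mathrm i\langle\xi,x\rangle-\sigma^2|\xi|^2/2}\,d\xi=\varphi(x)\,\mathbb E_{\varepsilon'}P\Big(\frac{x+\mathrm i\varepsilon'}{\sigma^2}\Big).$$
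The characteristic function of $f_t$ is $\psi_t(\xi)e^{-\sigma^2|\xi|^2/2}$. Apply Fourier inversion, using (10) and the last identity with $x=y-\mathcal XW_t$. The Gaussian factor justifies differentiation under the integral and the use of Fubini's theorem. We obtain
$$\dot f_t(y)=d\sum_l\dot a_la_l^L\,\mathbb E_{g,\varepsilon'}\big[g_l^*Z^{L+1}g_l\,\varphi(y-\mathcal XW_t)\big],\tag{11}$$
where
$$Z=\frac1{\sigma^2d}\sum_i\big(y_i-\operatorname{tr}(X^iW_t)+\mathrm i\varepsilon_i'\big)X^i.$$

Identity (11) holds for every $y$ and every choice of the matrices. We may therefore fix $U$ and substitute $X^i=X^i(U,y_1,\dots,y_{i-1})$. After this substitution $\varphi(y-\mathcal X\theta)$ is the density of the observations under $\theta$, and $f_t$ is their density under $\mathbb Q^n_{a(t)}$, both given $U$. Since $\mathbb E|g_l|^2=1$,
$$\int|\dot f_t(y)|\,dy\le d\,b^L\sum_l|\dot a_l|\ \sup_\theta\mathbb E_\theta\Big\|\frac{S+\mathrm iS'}{\sigma d}\Big\|_{op}^{L+1}.\tag{12}$$
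Here $S=\sum_i\varepsilon_iX^i/\sigma$, $S'=\sum_i\varepsilon_i'X^i/\sigma$, and the supremum is over all Hermitian $\theta$.

Each $X^i$ is determined by the past, and $(X^i)^2\preceq4dI$. The Golden–Thompson inequality and successive conditioning give $\mathbb E_\theta\operatorname{tr}e^{\pm uS}\le d\,e^{2ndu^2}$ for $u>0$. Using $x^j\le(j/(eu))^je^{ux}$ with $u^2=j/(4nd)$, we find
$$\mathbb E_\theta\|S\|_{op}^j\le2d\,(4ndj/e)^{j/2}.$$
The same holds for $S'$, so by Minkowski's inequality
$$\mathbb E_\theta\|S+\mathrm iS'\|_{op}^j\le2d\,(3\sqrt{ndj})^j.$$
Take $j=L+1$. By assumption $3b\sqrt{n(L+1)/d}\le\sigma/2$, so (12) is at most $2d^2\,2^{-L-1}b^{-1}\sum_l|\dot a_l|$. Integrating over $t$ and $U$ and dividing by two completes the proof. ∎

## 5. Appendix: Proof of Lemma 3

The nodes satisfy $z_1=1-z_L\ge1/(4L^2)$ and
$$z_{l+1}-z_l=\sin(\pi/(2L))\sin(l\pi/L)\ge2/L^2.$$
Put $\rho=1/(8L^3)$. Every $\zeta$ in the cube $\max_l|\zeta_l-z_l|\le\rho$ then has distinct coordinates in $[1/(8L^2),1]$. Let $\ell_l^\zeta$ be the Lagrange basis polynomials for the nodes $\zeta$, and let $\|\cdot\|_\infty$ be the supremum norm on $[0,1]$.

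By discrete orthogonality of the Chebyshev polynomials $T_j$,
$$\ell_l^z(x)=\frac1L\Big(1+2\sum_{j=1}^{L-1}T_j(1-2z_l)T_j(1-2x)\Big),$$
so $\|\ell_l^z\|_\infty\le2$. For a polynomial $P$ of degree less than $L$, the Markov brothers' inequality gives $\|P'\|_\infty\le2L^2\|P\|_\infty$. Hence
$$\|P\|_\infty\le2\sum_l|P(z_l)|\le2\sum_l|P(\zeta_l)|+4L^3\rho\|P\|_\infty.$$
Since $4L^3\rho=1/2$, we get $\|\ell_l^\zeta\|_\infty\le4$ and $\|(\ell_l^\zeta)'\|_\infty\le8L^2$ throughout the cube.

Consider the differential equation
$$\dot z_l(t)=-\frac1w\sum_i\ell_l^{z(t)}(x_i(t))\,(x_i'-x_i),\qquad z_l(0)=z_l.$$
Its right side is smooth on the cube. Because $\sum_i(x_i'-x_i)=0$, we may replace $\ell_l^{z(t)}(x_i(t))$ by $\ell_l^{z(t)}(x_i(t))-\ell_l^{z(t)}(0)$. Therefore
$$|\dot z_l|\le8L^2\tau\cdot2\Sigma/w\le\rho/2,$$
and the solution exists and stays in the cube for $0\le t\le1$. Lagrange interpolation is exact for the monomial of degree $j-1$ when $j\le L$, so
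$$w\sum_lz_l(t)^{j-1}\dot z_l(t)=-\sum_ix_i(t)^{j-1}\dot x_i(t).$$
This is the required conservation of power sums. ∎
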